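# One Tour for All Preferences: Equality Constrained Multi-Objective Optimization Meets the Asymmetric Travelling Salesman

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) reduce multi-task bilevel learning with a convex lower level to equality constrained multi-objective optimization (ECMO). For $S$ objectives and one preference vector, their method reaches a Karush–Kuhn–Tucker (KKT) residual of norm $\epsilon$ in $O(S^2\epsilon^{-4})$ oracle calls. The Pareto front is then explored by varying the preference. We determine the oracle complexity of this exploration for **every** set $\Lambda$ of preferences, finite or infinite. Up to constant factors in the bound and in the resolution, it is $\epsilon^{-2}$ times the length of a shortest asymmetric travelling salesman tour through $\Lambda$ at resolution $\epsilon$. The constants do not depend on $\Lambda$. The upper bound is attained by a deterministic method, and the lower bound holds for all randomized algorithms. In particular, the whole simplex of preferences costs $\Theta(\epsilon^{-S}\log^{S-2}(1/\epsilon))$ calls for each fixed $S\ge2$.

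## 1. Introduction

**1) Background and Motivation.** Consider the problem
$$\min_{z\in\mathbb R^k}\ F(z)=[f_1(z),\dots,f_S(z)]^\top\quad\text{s.t.}\quad h(z)=0\in\mathbb R^q. \tag{ECMO}$$
Multi-task bilevel learning (MTBL) with a convex lower-level function $g(x,\cdot)$ is the case $z=(x,y)$, $h=\nabla_yg$. A preference $\lambda$ in the open simplex $\Delta_S^{++}$ selects a trade-off through the weighted Chebyshev problem
$$\min_{\rho,z}\ \rho\quad\text{s.t.}\quad h(z)=0,\qquad \lambda_sf_s(z)\le\rho\quad(s\in[S]). \tag{WC}$$
The main theorem of Zhang et al. (2026, Theorem 3) bounds the average squared KKT residual of (WC) over $T$ penalty iterations by $O(S/\sqrt T)$.

That theorem concerns one $\lambda$, whereas Chebyshev scalarization is used in order to reach many trade-offs. Solving each from scratch multiplies the cost by the number of preferences. We ask how much of this work can be shared for a given set of preferences.

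**2) Overview of the Approach.** Lowering a weight cannot increase the Chebyshev objective. Raising weights by a small relative amount increases it by at most that relative amount. This suggests an asymmetric cost for switching between preferences, and we show that this cost determines the complexity.

- We give an algorithm, WC-Tour, that serves all of $\Lambda$ in $O(\ell_r(\Lambda)\epsilon^{-2})$ calls. Here $\ell_r(\Lambda)$ is the length of a shortest tour of $\Lambda$ at a resolution $r=\Theta(\epsilon)$. For one preference, the rate $O(S/\sqrt T)$ becomes $O(1/T)$, with no dependence on $S$ (Theorem 1).
- We prove a matching lower bound for every $\Lambda$ (Theorem 2). This is the main contribution. The proof turns an optimal dual solution of the travelling salesman linear program into a smooth ECMO instance.
- We evaluate the bound in several cases (Corollary 1). For the whole simplex we obtain the exact power of $\epsilon$ and of the logarithm. With two objectives, all preferences together cost only a constant factor more than one.

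Section 2 discusses earlier work. Section 3 defines the metric and the tour length, and Section 4 gives the algorithm and the theorems. Section 5 treats MTBL and Section 6 concludes. The proofs are in the appendix.

## 2. Related Work

**1) One preference.** The problem and the KKT metric are those of Zhang et al. (2026), the closest earlier work. Our inner iteration is the classical prox-linear step on an exact penalty function. Its $O(\epsilon^{-2})$ complexity goes back to Cartis, Gould and Toint (2011); see also Drusvyatskiy and Paquette (2019). We therefore claim no novelty for the single-preference exponent. Sampaio (2025) gives lower bounds for finding one Pareto stationary point.

**2) Many preferences.** Bergou, Diouane and Kungurtsev (2020) use path following over a grid of weights for strongly convex objectives. Lapucci, Mansueto and Pucci (2024) and Cristofari et al. (2025) bound the work needed to make a maintained set of points Pareto stationary in unconstrained nonconvex problems. The latter obtain $O(\epsilon^{-2S})$ iterations with first-order models. These nonconvex guarantees do not provide a point for each prescribed preference. Restarting an $O(\epsilon^{-2})$ method on every point of an $\epsilon$-grid does provide one, at cost $\tilde O(\epsilon^{-S-1})$. We know of no published result that characterizes the complexity of an arbitrary preference set.

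**3) Borrowed tools.** Charging a changing problem to a path length is familiar from dynamic regret (Zinkevich, 2003). Our hard functions adapt the gated chain of Carmon et al. (2020), and hide it randomly in the spirit of that paper and of Woodworth and Srebro (2016). We also use a version of McShane's (1934) extension formula. Finally, we rely on the constant integrality ratio for the asymmetric travelling salesman problem, proved by Svensson, Tarnawski and Végh (2020) and improved by Traub and Vygen (2020).

## 3. ECMO: The Convergence Metric and the Tour Length

### 3.1 The KKT Metric

Norms are Euclidean or operator norms unless marked otherwise. The KKT system of Zhang et al. (2026) is
$$\mathcal K(\rho,z,\omega,\nu,\lambda)=\begin{pmatrix}\sum_s\omega_s-1\\ \sum_s\omega_s\lambda_s\nabla f_s(z)+\nabla h(z)\nu\\ h(z)\\ [\min\{\omega_s,\rho-\lambda_sf_s(z)\}]_{s\in[S]}\end{pmatrix}.$$

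**Definition 1.** A point $z$ *$\epsilon$-serves* $\lambda\in\mathbb R^S_+$ if $\|\mathcal K(\rho,z,\omega,\nu,\lambda)\|\le\epsilon$ for some $\rho,\omega,\nu$.

Zhang et al. bound $\|\mathcal K\|^2$, so their tolerance is our $\epsilon^2$. For $0<c\le1$,
$$c\,\|\mathcal K(\rho,z,\omega,\nu,w)\|\le\|\mathcal K(c\rho,z,\omega,c\nu,cw)\|\le\|\mathcal K(\rho,z,\omega,\nu,w)\|, \tag{1}$$
because each entry is multiplied by a factor in $[c,1]$. We will work with $w(\lambda)=\lambda/\|\lambda\|_\infty$, noting that $\|\lambda\|_\infty\in[1/S,1]$.

### 3.2 The Tour Length of a Set of Preferences

A *weight vector* is a vector $w\in[0,1]^S$ with $\|w\|_\infty=1$.

**Definition 2 (Tour length).** The cost of switching from $w$ to $w'$ is
$$\operatorname{sw}(w,w')=1-\max\{t\ge0:tw'\le w\}=1-\min_{s:\,w'_s>0}\frac{w_s}{w'_s}\in[0,1].$$
For a set $X$ of $N\ge1$ weight vectors, let
$$\ell(X)=1+\min\sum_{j<N}\operatorname{sw}(w^j,w^{j+1}),$$
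where the minimum is over all orderings $w^1,\dots,w^N$ of $X$.

Switching is free when $w'\le w$. Since $1-tt'\le(1-t)+(1-t')$ on $[0,1]^2$, the cost satisfies the triangle inequality. Hence $\ell$ is monotone under inclusion. Concatenating tours gives $\ell(X\cup X')\le\ell(X)+\ell(X')$.

**Definition 3 (Resolution).** For $r\in(0,1]$, the *$r$-rounding* $\hat w$ of $w$ is given by
$$\hat w_s=\exp\big(-r\lceil r^{-1}\log(1/w_s)\rceil\big)\ \text{ if }w_s\ge r,\qquad \hat w_s=0\ \text{ otherwise}.$$
For nonempty $\Lambda\subseteq\Delta_S^{++}$, let $\Lambda^r$ be the finite set of $r$-roundings of the vectors $w(\lambda)$, $\lambda\in\Lambda$. Put $\ell_r(\Lambda)=\ell(\Lambda^r)$.

## 4. Algorithm Design and Optimal Complexity for ECMO

### 4.1 The WC-Tour Algorithm

One oracle call at $z$ returns $F,\nabla F,h,\nabla h$ at $z$. For parameters $\mu,\beta>0$, let
$$P_w(z)=\max_sw_sf_s(z)+\mu\|h(z)\|.$$
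The step $d$ at $z$ minimizes the strongly convex model
$$\max_sw_s\big(f_s(z)+\nabla f_s(z)^\top d\big)+\mu\|h(z)+\nabla h(z)^\top d\|+\tfrac\beta2\|d\|^2. \tag{2}$$
By optimality, there are a probability vector $\omega$, supported on the indices attaining the maximum in (2), and a vector $\nu$ such that
$$\sum_s\omega_sw_s\nabla f_s+\nabla h\,\nu=-\beta d,\qquad\|\nu\|\le\mu,\qquad\nu^\top(h+\nabla h^\top d)=\mu\|h+\nabla h^\top d\|. \tag{3}$$
We evaluate $\mathcal K$ with these multipliers and with $\rho=\max_sw_sf_s(z)$.

**Algorithm 1 (WC-Tour).** Input: $\Lambda$, $z_0$, $\epsilon$, $r$.

1. Order $\Lambda^r$ as a shortest tour $w^1,\dots,w^N$. Set $z=z_0$ and call the oracle at $z$.
2. For $j=1,\dots,N$:
   - If $P_{w^j}(z_0)<P_{w^j}(z)$, set $z\leftarrow z_0$.
   - While $\|\mathcal K(\rho,z,\omega,\nu,w^j)\|>\epsilon/2$, set $z\leftarrow z+d$ and call the oracle at $z$.
   - Store $z^j=z$.
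3. For $\lambda\in\Lambda$, return the point $z^j$ for which $w^j$ is the rounding of $w(\lambda)$.

**Remark 1.** Finding the tour and solving (2) use no oracle calls. A tour within a constant factor of the shortest suffices, and one can be found in time polynomial in $N$ (Traub and Vygen, 2020). Solving (2) does take more arithmetic than a gradient step of Zhang et al. Like their Corollary 1, our bounds count evaluations.

### 4.2 Theoretical Complexity Analysis

**Assumption 1 (Smoothness).** The maps $\nabla f_s$ and $\nabla h$ are $L$-Lipschitz and have norm at most $M$.

**Assumption 2 (Regularity).** There is $\sigma>0$ with $\|\nabla h(z)\nu\|\ge\sigma\|\nu\|$ for all $z,\nu$.

**Assumption 3 (Normalization).** Each $f_s$ is positive, and $\max_sf_s(z_0)+(3M/\sigma)\|h(z_0)\|\le B$.

These conditions are also used by Zhang et al. Their coordinatewise smoothness gives Assumption 1 after multiplying the constants by $\sqrt q$. Their proof uses the linear independence constraint qualification (LICQ) in the form of Assumption 2. We require no independence of the objective gradients. Throughout, $\mu=3M/\sigma$ and $\beta=(1+\mu)L$.

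**Theorem 1 (Convergence of WC-Tour).** *Under Assumptions 1–3 there is a constant $C_0$, depending only on $M,L,\sigma,B$, with the following properties.*

*(i) Fix $\lambda\in\Delta_S^{++}$ and take $T$ steps (2) from $z_0$ with $w=w(\lambda)$. After multiplying $\rho_t$ and $\nu_t$ by $\|\lambda\|_\infty$,*
$$\frac1T\sum_{t=0}^{T-1}\|\mathcal K(\rho_t,z_t,\omega_t,\nu_t,\lambda)\|^2\le\frac{C_0B}T.$$

*(ii) If $r\le\min\{1,\epsilon/(2M+4B\sqrt S)\}$, then Algorithm 1 $\epsilon$-serves every $\lambda\in\Lambda$ using at most $1+4C_0B\,\ell_r(\Lambda)\,\epsilon^{-2}$ oracle calls in total.*

To state optimality, consider any randomized algorithm that knows $\Lambda$, makes at most $T$ adaptive calls, and then outputs a point $z_\lambda$ for each $\lambda\in\Lambda$. The outputs need not have been queried. Let $Q(\Lambda,\epsilon)$ be the least $T$ for which some such algorithm has the following guarantee. On every instance satisfying Assumptions 1–3, in any dimension, each $z_\lambda$ $\epsilon$-serves $\lambda$ with probability at least $1/2$.

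**Theorem 2 (Complexity of every preference set).** *Fix $S\ge2$, $M\ge\sigma>0$ and $L,B>0$. There are constants $c,C,\epsilon_0>0$ and an integer $K\ge1$ such that, for every nonempty $\Lambda\subseteq\Delta_S^{++}$ and every $0<\epsilon\le\epsilon_0$,*
$$c\,\frac{\ell_{K\epsilon}(\Lambda)}{\epsilon^2}\ \le\ Q(\Lambda,\epsilon)\ \le\ C\,\frac{\ell_{\epsilon/K}(\Lambda)}{\epsilon^2}.$$

**Corollary 1.** *The following hold for small $\epsilon$, with implied constants depending only on $S,M,L,\sigma,B$.*

*(a) If $\min_sw_s(\lambda)\ge K\epsilon$ for all $\lambda\in\Lambda$, then $Q(\Lambda,\epsilon)=\Theta(\ell_\epsilon(\Lambda)\,\epsilon^{-2})$.*

*(b) If $\Lambda$ is finite and $\epsilon$ is small in terms of $\Lambda$, then $Q(\Lambda,\epsilon)=\Theta(\ell(w(\Lambda))\,\epsilon^{-2})$.*

*(c) For $3\le W\le\infty$, let $\Lambda_W=\{\lambda\in\Delta_S^{++}:\max_s\lambda_s\le W\min_s\lambda_s\}$. Then*
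$$Q(\Lambda_W,\epsilon)=\Theta\big(\epsilon^{-S}\log^{S-2}\min\{W,1/\epsilon\}\big).$$
*The case $W=\infty$ is the whole simplex.*

*(d) Let $S=3$ and $A=\frac12\log(1/\epsilon)$, and let $t$ range over $[0,A]$. The curve $\lambda\propto(e^{-t},e^{-t},1)$ has complexity $\Theta(\epsilon^{-2})$. The curve $\lambda\propto(e^{-t},e^{t-A},1)$ has complexity $\Theta(\epsilon^{-2}\log(1/\epsilon))$.*

**Remark 2.** The two curves in (d) are congruent segments in the coordinates $\log w_s$. Their complexities differ because the switching cost is asymmetric.

**Remark 3.** The lower bound is proved as follows. The dual of the travelling salesman program provides a tree, whose total length is comparable to the tour length, and a potential on the preferences. The potential fixes the shape of the Pareto front. Along the tree we place $\Theta(\epsilon^{-2})$ hidden coordinates per unit length. Serving a preference requires finding all hidden coordinates on its branch, and one call reveals only boundedly many.

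## 5. Returning to MTBL

When $g(x,\cdot)$ is convex, the constraint $y\in\arg\min g(x,\cdot)$ is equivalent to $h=\nabla_yg=0$. So Theorem 1 applies to MTBL whenever $F$ and $\nabla_yg$ satisfy Assumptions 1–3.

The hard instances of Appendix B have $h=\sigma y$ for a scalar variable $y$. They are MTBL problems with $g=\sigma y^2/2$. Hence Theorem 2 and Corollary 1 also hold for the MTBL subclass.

In these instances the gradients in $(\rho,z)$ of all constraints of (WC) are linearly independent, at every point and for every $\lambda$ (Step C.3). Assuming LICQ for (WC) therefore does not lower the complexity.

## 6. Concluding Remarks

The oracle cost of serving a set of Chebyshev preferences is $\epsilon^{-2}$ times its tour length, and warm starts along a short tour are optimal.

The result concerns exact oracles, and we do not treat the stochastic theorem of Zhang et al. The constants in the lower bound deteriorate exponentially with $S$, and the dimension of the hard instances grows as $\epsilon\to0$. Their LICQ is not uniform in $\epsilon$, so a quantitative independence condition on the objectives could lead to a smaller complexity.

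## References

- E. Bergou, Y. Diouane, V. Kungurtsev. Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. arXiv:2004.02979, 2020.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
- C. Cartis, N. Gould, Ph. Toint. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. *SIAM J. Optim.* 21, 2011.
- A. Cristofari, M. De Santis, S. Lucidi, G. Liuzzi. Worst-case complexity of high-order algorithms for Pareto-front reconstruction. arXiv:2506.11929, 2025.
- D. Drusvyatskiy, C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.* 178, 2019.
- M. Lapucci, P. Mansueto, D. Pucci. Effective front-descent algorithms with convergence guarantees. arXiv:2405.08450, 2024.
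- E. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.
- P. Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550, 2025.
- O. Svensson, J. Tarnawski, L. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *J. ACM* 67, 2020.
- V. Traub, J. Vygen. An improved approximation algorithm for ATSP. *STOC*, 2020. arXiv:1912.00670.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- Z. Zhang, M. S. Oh, Z. Qin, J. Li, X. Zhang, J. Liu. A tale of two problems: Multi-task bilevel learning meets equality constrained multi-objective optimization. *ICML*, 2026. arXiv:2605.09094.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Appendix

## A. Proof of Theorem 1

**Step A: One iteration.** Suppose $P_w(z)\le B$. By Assumption 1, the model (2) is an upper bound on $P_w(z+d)$. By (3), its minimum equals $\sum_s\omega_sw_sf_s+\nu^\top h-\frac\beta2\|d\|^2$. Since $\nu^\top h\le\mu\|h\|$,
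$$P_w(z)-P_w(z+d)\ge\sum_s\omega_s(\rho-w_sf_s)+\tfrac\beta2\|d\|^2. \tag{4}$$

We claim that $\|h\|\le M_1\|d\|$, where $M_1=\max\{M,\beta B/(\mu M)\}$.

- If $\beta\|d\|\le M$, then (3) and Assumption 2 give $\|\nu\|\le2M/\sigma<\mu$. The last identity in (3) then forces $h+\nabla h^\top d=0$, so $\|h\|\le M\|d\|$.
- Otherwise $\|h\|\le B/\mu\le\beta B\|d\|/(\mu M)$.

Both $\omega_s$ and $\rho-w_sf_s$ are nonnegative, so the square of their minimum is at most their product. Put $C_0=\max\{1,2(\beta^2+M_1^2)/\beta\}$. By (4),
$$\|\mathcal K\|^2\le(\beta^2+M_1^2)\|d\|^2+\sum_s\omega_s(\rho-w_sf_s)\le C_0\big(P_w(z)-P_w(z+d)\big). \tag{5}$$
We have $P_w\ge0$ and $P_w(z_0)\le B$. Summing (5) and applying (1) proves (i).

**Step B: The tour.** Let $p_j$ and $p'_j$ be the values of $P_{w^j}$ before and after the $j$-th while loop. The comparison with $z_0$ ensures $p_j\le B$.

Let $t=1-\operatorname{sw}(w^j,w^{j+1})$. Then $tw^{j+1}\le w^j$ and $t\le1$, so $tP_{w^{j+1}}\le P_{w^j}$ everywhere. Hence $tp_{j+1}\le p'_j$, and $p_{j+1}-p'_j\le B\operatorname{sw}(w^j,w^{j+1})$. It follows that
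$$\sum_j(p_j-p'_j)\le p_1+\sum_{j<N}(p_{j+1}-p'_j)\le B\,\ell_r(\Lambda).$$
By (5), each step contributes at least $\epsilon^2/(4C_0)$ to the left side. This gives the bound on the number of calls.

**Step C: Rounding.** Let $w=w(\lambda)$ have rounding $\hat w$. Then $0\le w_s-\hat w_s\le r$, and $w_s\le(1+2r)\hat w_s$ whenever $\hat w_s>0$. The stored point satisfies $\|\mathcal K(\hat\rho,z,\omega,\nu,\hat w)\|\le\epsilon/2$ with $\hat\rho=\max_s\hat w_sf_s\le B$. Put $\rho=\max_sw_sf_s$.

If this maximum is attained at an index $s$ with $\hat w_s=0$, then
$$\|\mathcal K(\rho,z,e_s,0,w)\|\le rM+\|h\|\le\epsilon.$$
Otherwise $\rho\le\hat\rho+2rB$. Then $0\le\rho-w_sf_s\le\hat\rho-\hat w_sf_s+2rB$ for all $s$, and so
$$\|\mathcal K(\rho,z,\omega,\nu,w)\|\le\epsilon/2+rM+2rB\sqrt S\le\epsilon.$$
In both cases $z$ $\epsilon$-serves $\lambda$, by (1). ∎

## B. Proof of Theorem 2

The upper bound follows from Theorem 1(ii) for any $K\ge2M+4B\sqrt S$. For the lower bound we use the following published result.

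**Fact (Traub and Vygen, 2020: integrality ratio 22, and their Lemma 1).** *Consider a complete digraph on at least two vertices with nonnegative costs $c_{ij}$. Let $\mathrm{OPT}$ be the least cost of a closed walk through all vertices. There are a laminar family $\mathcal L$ of nonempty proper vertex subsets, lengths $l_Y>0$ for $Y\in\mathcal L$, and real numbers $\alpha_i$ such that*
$$2\sum_{Y\in\mathcal L}l_Y\ge\frac{\mathrm{OPT}}{22},\qquad \alpha_j-\alpha_i+\sum_{Y:\,|Y\cap\{i,j\}|=1}l_Y\le c_{ij}\quad(i\ne j).$$

Laminar means that any two members are nested or disjoint. Below, $O(\cdot)$ hides constants depending only on $S$, and $r$ is smaller than a constant depending only on $S$. Set
$$\theta=10r,\qquad\kappa=2^{-S}/100,\qquad\gamma=\kappa\theta,\qquad\epsilon'=\kappa r/(10S).$$

### Step A: Reduction to a lattice

Classify each $\hat w\in\Lambda^r$ by its first coordinate equal to $1$. For each other coordinate, also record whether $\hat w_s=0$ and, if not, the residue of the integer $r^{-1}\log(1/\hat w_s)$ modulo $10$. By subadditivity, some class $X=\{\hat w^1,\dots,\hat w^N\}$ has
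$$\ell(X)\ge\ell_r(\Lambda)/(S\,11^{S-1}). \tag{6}$$

Relabel the objectives so that, on $X$, coordinate $S$ equals $1$, coordinates $1,\dots,J$ are positive, and the others vanish. Here $0\le J\le S-1$, and $\mathbb Z^0$ is a single point. With $n=\lceil r^{-1}\log(1/r)\rceil$ we can write
$$\log(1/\hat w^j_s)=\theta m^j_s+ro_s\quad(s\le J),\qquad m^j\in\{0,\dots,n\}^J,$$
for a fixed $o\in\{0,\dots,9\}^J$.

The function $\delta(m,m')=\theta\|(m-m')_+\|_\infty$ satisfies the triangle inequality, and
$$\operatorname{sw}(\hat w^i,\hat w^j)=1-e^{-\delta(m^i,m^j)}\le\delta(m^i,m^j).$$
For each $j$, fix a preference $\lambda^j\in\Lambda$ whose weight vector rounds to $\hat w^j$.

### Step B: From the tour to a tree

**Step B.1: The dual solution.** Apply the Fact on $\{0,1,\dots,N\}$ with $c_{0j}=1$, $c_{j0}=0$ and $c_{ij}=\operatorname{sw}(\hat w^i,\hat w^j)$ for $i,j\ge1$. These costs obey the triangle inequality, so $\mathrm{OPT}=\ell(X)$. Normalize $\alpha_0=0$.

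Represent the laminar family by a metric tree $\mathbb T$ with nodes $\tau_0,\dots,\tau_N$, not necessarily distinct. Each $Y\in\mathcal L$ is an edge of length $l_Y$. It lies between $\tau_i$ and $\tau_j$ exactly when $|Y\cap\{i,j\}|=1$. We regard edges as intervals and take $\tau_0$ as the root.

Each $Y$ is nonempty and proper, so the paths $[\tau_0,\tau_j]$ cover $\mathbb T$. The total length of $\mathbb T$ is at least $\ell(X)/44$, and
$$\operatorname{dist}(\tau_i,\tau_j)+\alpha_j-\alpha_i\le c_{ij}\quad(i\ne j). \tag{7}$$

**Step B.2: Extension to all lattice points.** Call a function $\operatorname{dist}(\cdot,p)+\alpha$ on $\mathbb T$ a *cone* with apex $p$. We claim that the maximum of two cones is a cone.

Let the apexes be $p_1,p_2$. If the constants differ by at least $\operatorname{dist}(p_1,p_2)$, one cone dominates. Otherwise they take a common value $\alpha$ at some $p_3\in[p_1,p_2]$. Both are then at most $\operatorname{dist}(\cdot,p_3)+\alpha$. At each $p$ one of them attains this bound, because $p_3\in[p,p_1]\cup[p,p_2]$. This proves the claim.

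For $m\in\mathbb Z^J$ we may therefore define $\tau(m)$ and $\alpha(m)$ by
$$\phi_m(p):=\max\Big\{\operatorname{dist}(p,\tau_0),\ \max_{j\ge1}\big[\operatorname{dist}(p,\tau_j)+\alpha_j-\delta(m,m^j)\big]\Big\}=\operatorname{dist}(p,\tau(m))+\alpha(m).$$
This extension has three properties.

- By (7), the $j$-th term dominates when $m=m^j$. So $\tau(m^j)=\tau_j$.
- We have $\phi_m\ge0$, and $\phi_m(\tau_0)\le1$ by (7). So $\alpha(m)\in[0,1]$ and $\operatorname{dist}(\tau_0,\tau(m))\le1$.
- We have $\phi_{m'}\le\phi_m+\delta(m,m')$. Evaluating at $\tau(m)$ gives $\operatorname{dist}(\tau(m),\tau(m'))+\alpha(m')-\alpha(m)\le\delta(m,m')$.

Using the last inequality in both directions with $m'=m+e_s$, we get
$$\operatorname{dist}(\tau(m),\tau(m'))\le\alpha(m)-\alpha(m')\le\theta. \tag{8}$$

**Step B.3: Discretization.** Let $\zeta=42\theta^2/\kappa$. For an offset $\upsilon\in(0,\zeta]$, call a point of $\mathbb T$ a *mark* if its distance from the root lies in $\upsilon+\zeta\mathbb Z_{\ge0}$. Averaged over $\upsilon$, the number of marks is the length of $\mathbb T$ divided by $\zeta$. Fix an offset for which this number satisfies
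$$n_*\ge\ell(X)/(44\zeta). \tag{9}$$
The *parent* $v^-$ of a mark $v$ is the preceding mark on $[\tau_0,v]$, if there is one.

Let $\bar m$ be the coordinatewise projection of $m$ onto $\{0,\dots,n\}^J$. Let $A_m$ be the set of marks on $[\tau_0,\tau(\bar m)]$, and put
$$V_m=2+\tfrac\kappa2\,\alpha(\bar m)+42\theta^2\sum_{s\le J}(n-\bar m_s).$$
Every mark belongs to some $A_{m^j}$. Since $\theta^2n\to0$ as $r\to0$, and $|A_m|\le1/\zeta+1$, we have
$$V_m\in[2,3],\qquad21\theta^2|A_m|\le1. \tag{10}$$
Also $|A_m\triangle A_{m'}|\le\operatorname{dist}(\tau(\bar m),\tau(\bar m'))/\zeta+2$. Together with (8), this gives
$$21\theta^2|A_m\triangle A_{m'}|\le V_m-V_{m'}\le\kappa\theta\qquad(m'=m+e_s). \tag{11}$$
When $\bar m=\bar m'$, the first two quantities in (11) are both zero.

### Step C: The instance

**Step C.1: Building blocks.** Fix smooth functions $\Psi,\Phi:\mathbb R\to\mathbb R$ as follows.

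- $\Psi=0$ on $(-\infty,1]$, $\Psi=1$ on $[2,\infty)$, and $0\le\Psi'\le2$.
- $\Phi=0$ on $(-\infty,-2]$, $\Phi'=3$ on $[-1,4]$, $\Phi'=0$ on $[5,\infty)$, and $0\le\Phi'\le3$.

Then $0\le\Phi\le21$, and $c_0:=\Phi(3)-9/2$ lies in $[0,21]$.

*Chains.* Let $\xi\in\mathbb R^{n_*D}$ have one block of $D$ coordinates for each mark; $D$ is chosen in Step E. In block $v$, one index $\pi(v)\in[D]$ is *hidden*, and $\xi_v$ denotes that coordinate. For $R\ge1/\theta$, put $\chi(\xi)=1-\Psi(\|\xi\|/R)$. For a subset $A$ of some $A_m$, define
$$G_A(\xi)=\sum_{v\in A}\big[c_0-\chi(\xi)\Psi(\xi_{v^-})\Phi(\xi_v)\big],$$
where $\Psi(\xi_{v^-})$ means $1$ if $v$ has no parent. There is an absolute constant $C_*$ such that
$$|G_A|\le21|A|,\qquad\|\nabla G_A\|\le C_*\sqrt{|A|},\qquad\|\nabla^2G_A\|\le C_*. \tag{12}$$

Indeed, each coordinate occurs in at most two terms of $\sum_{v\in A}\Psi(\xi_{v^-})\Phi(\xi_v)$. This sum therefore has gradient $O(\sqrt{|A|})$ and Hessian $O(1)$. Now use the product rule with $\|\nabla\chi\|=O(1/R)$, $\|\nabla^2\chi\|=O(1/R^2)$ and $|A|\le R^2$.

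Fix $R=(C_*+1)/\theta$. Let $H(\xi)=\frac12\|\xi\|^2$ for $\|\xi\|\le R$, and $H(\xi)=R\|\xi\|-R^2/2$ otherwise.

*Interpolation.* For lattice data $(b_m)$, define $\mathcal I[b_m](u)$ on $\mathbb R^J$ as follows. On a cube $m+[0,1]^J$, evaluate the multilinear interpolant of the vertex values at the local coordinates $(\Psi(3(u_s-m_s)))_{s\le J}$. The resulting function is smooth and has these properties.

- It is a convex combination of the vertex values, and it equals $b_m$ when $\|u-m\|_\infty\le1/3$.
- Its $s$-th partial derivative is a number in $[0,6]$ times a convex combination of differences $b_{m+e_s}-b_m$.
- If neighbouring data differ by at most $\eta$ in norm, its first and second derivatives are $O(\eta)$.

*Change of variables.* Let $a(\cdot)$ be the inverse of the map $a\mapsto a/\sqrt\theta+e^a-1$. Then
$$a'=\frac1{\theta^{-1/2}+e^a}\le\sqrt\theta,\qquad|a''|\le\theta,\qquad0<(e^a)'<1,\qquad|(e^a)''|\le\sqrt\theta.$$
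Define $\bar x$ by $e^{a(\bar x)}=8/r$, and let
$$U(x)=\gamma\sum_{s\le J}\log(1+e^{\bar x-x_s}).$$
For small $r$ we have $\bar x+\theta^{-1/2}+1\le9/r$. Hence
$$0\le U(x)\le90\kappa J\le1\qquad\text{if }x_s\ge-\theta^{-1/2}\text{ for all }s\le J. \tag{13}$$

Define $t(x)\in\mathbb R$ and $u(x)\in\mathbb R^J$ by
$$u_s=\frac{a(x_s)-t-ro_s}\theta,\qquad e^t=\mathcal I[V_m](u)+U(x). \tag{14}$$
To see that this is well defined, let $g_s=-\theta^{-1}\partial_s\mathcal I[V_m](u)$. By (11), $g_s\in[0,6\kappa]$. Any solution of (14) has $t\ge\log2$. As a function of $t$, the expression $e^t-\mathcal I[V_m](u)-U(x)$ is nonpositive at $\log2$. From there on, its derivative is $e^t-\sum_sg_s\ge e^t/2$. So $t(x)$ exists, is unique and is smooth, with
$$-\partial_st=\frac{g_s\,a'(x_s)-\partial_sU}{e^t-\sum_ig_i}\in[0,\ a'(x_s)+\gamma]\qquad(s\le J). \tag{15}$$

**Step C.2: The objectives.** Let $z=(x,x',y)\in\mathbb R^{S-1}\times\mathbb R^{n_*D}\times\mathbb R$. Put $\xi=x'/\theta$, $z_0=0$ and $h(z)=\sigma y$. Define
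$$f_s=e^{a(x_s)}\quad(s\le J),\qquad f_s=\frac1{1+e^{-x_s}}\quad(J<s<S),$$
$$f_S=\Gamma(u(x),\xi)+\theta^2H(\xi)+U(x),\qquad\text{where }\Gamma(u,\xi)=\mathcal I\big[V_m+\theta^2G_{A_m}(\xi)\big](u).$$
By (14), we can also write
$$f_S=e^{t(x)}+\theta^2\tilde G,\qquad\tilde G=H(\xi)+\mathcal I[G_{A_m}(\xi)](u(x)). \tag{16}$$
By (10), (12) and (13), $f_S\ge1$ everywhere and $\max_sf_s(0)\le5$.

**Step C.3: Regularity.** By (11) and (12), the data defining $\Gamma$ decrease by an amount in $[0,2\kappa\theta]$ from $m$ to $m+e_s$. So $\tilde g_s:=-\theta^{-1}\partial_{u_s}\Gamma$ lies in $[0,12\kappa]$, and $\sum_s\tilde g_s\le1/2$. For $s\le J$,
$$p_s:=-\partial_{x_s}f_S=\tilde g_s\,a'(x_s)+\Big(\sum_i\tilde g_i\Big)(-\partial_st)-\partial_sU.$$
With (15), this gives
$$0<p_s\le a'(x_s)+2\gamma,\qquad\text{and}\qquad p_s\ge\gamma/2\ \text{ if }x_s\le\bar x. \tag{17}$$

Next we bound the derivatives of $u$. By (15), $\nabla t=O(\sqrt\theta)$, so $\nabla u=O(\theta^{-1/2})$ and $\nabla_xg_s=O(\theta^{-1/2})$. The numerator in (15) is $O(\sqrt\theta)$ and has gradient $O(1)$. The denominator is at least $1$, and its logarithm has gradient $O(\theta^{-1/2})$. Hence $\nabla^2t=O(1)$ and $\nabla^2u=O(1/\theta)$.

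For $\Gamma$ we use (12), the bounds $|A_m|\le\theta^{-2}$ and $|A_m\triangle A_{m+e_s}|\le\theta^{-1}$, and the properties of $\mathcal I$. They give
$$\nabla_u\Gamma,\ \nabla^2_{uu}\Gamma=O(\theta),\qquad\nabla^2_{ux'}\Gamma=O(\sqrt\theta),\qquad\nabla_{x'}\Gamma,\ \nabla^2_{x'x'}\Gamma=O(1).$$
By the chain rule, $\Gamma(u(x),x'/\theta)$ has gradient and Hessian $O(1)$. The term $\theta^2H(x'/\theta)$ has a $1$-Lipschitz gradient of norm at most $C_*+1$. The term $U$ and the other objectives have gradient and Hessian $O(1)$.

Consequently there is $c_1\in(0,1]$, depending only on $S,M,L,B$, such that $(c_1F,h,z_0)$ satisfies Assumptions 1–3.

Finally we check LICQ. Suppose $\sum_sb_s=0$ and $\sum_sb_s\lambda_s\nabla f_s+b_0\nabla h=0$, where $\lambda\in\Delta_S^{++}$ and the sums are over $s\in[S]$. The $y$-coordinate gives $b_0=0$. The $x_s$-coordinate gives $b_s=0$ for $J<s<S$. For $s\le J$ it shows that $b_s$ is a positive multiple of $b_S$, because $p_s>0$. Since the $b_s$ sum to zero, they all vanish.

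### Step D: What a KKT point must contain

Say that a point *hits* a mark $v$ if $\|\xi\|\le2R$ and $\xi_v>1$.

**Lemma 1.** *If $z$ $\epsilon'$-serves $w=w(\lambda^j)$ for the instance $(F,h)$, then $z$ hits every mark of $A_{m^j}$.*

*Proof.* Take $\rho,\omega,\nu$ as in Definition 1. Call $s$ *tight* if $\omega_s>\epsilon'$. The last block of $\mathcal K$ gives $w_sf_s\le\rho+\epsilon'$ for all $s$, and $|w_sf_s-\rho|\le\epsilon'$ for tight $s$.

Since $w_S=1$ and $f_S\ge1$, every tight index has $w_sf_s\ge1/2$. So no index with $J<s<S$ is tight, because there $w_s<r$ and $f_s<1$. The $x_s$-rows of the stationarity block read
$$|\omega_sw_sf_s\,a'(x_s)-\omega_Sp_s|\le\epsilon'\qquad(s\le J). \tag{18}$$

**Step D.1: The last multiplier is large.** Let $s\le J$ be tight. Then $w_sf_sa'(x_s)\ge a'(x_s)/2$. Since $w_s\ge r$, we also have
$$w_sf_s\,a'(x_s)=\Big(\frac{\theta^{-1/2}}{w_sf_s}+\frac1{w_s}\Big)^{-1}\ge\frac r2.$$
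So (17) and (18) give
$$\omega_s\le(2+4\gamma/r)(\omega_S)_++2\epsilon'/r\le3(\omega_S)_++2\epsilon'/r.$$
The final bound also holds for indices that are not tight. Since $\sum_s\omega_s\ge1-\epsilon'$, we conclude that $\omega_S\ge1/(6S)$.

Only $f_S$ depends on $x'$. The $x'$-rows therefore give $\omega_S\theta\|\nabla_\xi\tilde G\|\le\epsilon'$, and so
$$\|\nabla_\xi\tilde G\|<1. \tag{19}$$

**Step D.2: The chain is complete and its value is known.** If $\|\xi\|\ge R$, then $\|\nabla_\xi\tilde G\|\ge R-C_*/\theta\ge1$, which contradicts (19). So $\|\xi\|<R$.

Let $I_v\in[0,1]$ be the value at $u(x)$ of the interpolant of the indicators $\mathbf 1\{v\in A_m\}$. Note that $I_v\le I_{v^-}$. Near $\xi$,
$$\tilde G=\tfrac12\|\xi\|^2+\sum_vI_v\big[c_0-\Psi(\xi_{v^-})\Phi(\xi_v)\big],$$
$$\partial_v\tilde G=\xi_v-I_v\Psi(\xi_{v^-})\Phi'(\xi_v)-\Psi'(\xi_v)\sum_{v':\,(v')^-=v}I_{v'}\Phi(\xi_{v'}).$$
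Thus $\partial_v\tilde G\le\xi_v$ always, and $\partial_v\tilde G\ge\xi_v-3$ when $\xi_v\ge2$. By (19), $-1<\xi_v<4$ for every mark.

Suppose some mark has $I_v=1$ and $\xi_v<2$, and take one closest to the root. Then $\Psi(\xi_{v^-})=1$, so $\partial_v\tilde G\le\xi_v-3<-1$. This contradicts (19). Hence
$$I_v=1\ \Longrightarrow\ \xi_v\ge2. \tag{20}$$

Now split $\tilde G$ by coordinates, assigning the $v$-th summand to $\xi_v$.

- A coordinate that is not hidden, or that has $I_v=0$, contributes half the square of its partial derivative.
- So does a coordinate with $I_v=1$. By (20) and the choice of $c_0$, its contribution is $\frac12(\xi_v-3)^2$ and its partial derivative is $\xi_v-3$.
- A coordinate with $0<I_v<1$ contributes at most $8+21=29$ in absolute value.

Fix a spanning tree of a lattice cube containing $u(x)$. Every mark of the last kind lies in $A_m\triangle A_{m'}$ for one of its fewer than $2^J$ edges. By (11), there are at most $2^J\kappa/(21\theta)$ such marks. With (16) and (19),
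$$|f_S-e^t|\le\tfrac12\theta^2+\tfrac{29}{21}2^J\kappa\theta\le\theta/20. \tag{21}$$

**Step D.3: The preference determines the chain.** Let $s\le J$ and suppose $x_s\le\bar x$. By (17) and (18),
$$\omega_sw_sf_s\,a'(x_s)\ge\gamma/(12S)-\epsilon'>\epsilon'.$$
Since $0<w_sf_sa'(x_s)<1$, the index $s$ is tight. Then $f_s\ge1/2$, which implies $x_s\ge-\theta^{-1/2}$.

The bound $x_s\ge-\theta^{-1/2}$ is trivial when $x_s>\bar x$, so (13) applies and $e^t\le4$. The index $S$ is tight, so (21) gives $\rho\le5$. If $x_s>\bar x$ for some $s\le J$, then $w_sf_s\ge8>\rho+\epsilon'$, which is impossible. Therefore all $s\le J$ are tight, and
$$|w_se^{a(x_s)}-e^t|\le2\epsilon'+\theta/20\le\theta/10.$$

Both numbers on the left exceed $1$, so $|a(x_s)-t-\log(1/w_s)|\le\theta/10$. Rounding changes $\log(1/w_s)$ by at most $r=\theta/10$. By (14), $\|u(x)-m^j\|_\infty\le1/5$. Hence $I_v=1$ for every $v\in A_{m^j}$, and (20) proves the lemma. ∎

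### Step E: Counting oracle calls

Choose an integer $K\ge\max\{2M+4B\sqrt S,\ 10S^2/(c_1\kappa)\}$ and set $r=K\epsilon$. By (1), a point that $\epsilon$-serves $\lambda^j$ for $(c_1F,h)$ serves $w(\lambda^j)$ for $(F,h)$ with accuracy $S\epsilon/c_1\le\epsilon'$.

Take an algorithm as in the definition of $Q$, making $T$ calls. We show that $T\ge n_*/2^{J+2}$, so we may assume $T\le n_*$. Let $D\ge16R^2(n_*+N)$, and draw the indices $\pi(v)$ independently and uniformly. By Lemma 1, each mark is hit by one of the outputs $z_{\lambda^1},\dots,z_{\lambda^N}$ with probability at least $1/2$. So the expected number of marks hit by these outputs is at least $n_*/2$.

We compare the real run with a simulated run that keeps a set of *revealed* marks, initially empty. The simulator handles a query as follows.

1. It picks a lattice cube containing $u(x)$. This choice does not depend on $\pi$.
2. Simultaneously for each vertex $m$ of the cube, it reveals the first unrevealed mark of $A_m$, if there is one.
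3. It answers using the instance in which the product $\chi\Psi(\xi_{v^-})\Phi(\xi_v)$ is deleted for every mark $v$ that is still unrevealed.

The revealed set is closed under taking parents, and its final size is at most $2^JT$.

Only the chains $A_m$ at the vertices of the chosen cube affect the value and gradient at the query. A mark on such a chain that is still unrevealed has a parent that was unrevealed before the query. If the query does not hit that parent, the deleted product vanishes at the query together with its gradient. So the two runs agree as long as no query hits a mark that was unrevealed before it.

In the simulated run, condition on the algorithm's randomness and on everything revealed so far. The unrevealed indices are then independent and uniform. A point with $\|\xi\|\le2R$ has at most $4R^2$ coordinates larger than $1$. So each query or output hits an unrevealed mark with probability at most $4R^2/D$. By a union bound over the $T$ queries and $N$ outputs, this ever happens with probability at most $1/4$.

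Outside this event, the runs agree and the outputs hit at most $2^JT$ marks. Therefore $n_*/2\le2^JT+n_*/4$. With (6) and (9),
$$T\ge\frac{n_*}{2^{J+2}}\ge\frac{\kappa\,\ell_{K\epsilon}(\Lambda)}{2^{S+1}\cdot44\cdot42\cdot S\,11^{S-1}\,(10K\epsilon)^2}.$$
This is the claimed lower bound. None of the smallness conditions on $r$ involved $\Lambda$. ∎

## C. Proof of Corollary 1

**(a)** Let $r\in\{\epsilon/K,\epsilon\}$. No coordinate is rounded to zero at resolution $r$ or $Kr$. Split $\Lambda$ into at most $K^S$ classes according to the residues of $\lceil r^{-1}\log(1/w_s)\rceil$ modulo $K$. Within a class, the $r$-rounding and the $Kr$-rounding differ by a fixed factor in each coordinate, so they have the same switching costs. Subadditivity and monotonicity give $\ell_r(\Lambda)\le K^S\ell_{Kr}(\Lambda)$. Apply this with both values of $r$ in Theorem 2.

**(b)** The switching cost is continuous on positive weight vectors. Hence $\ell_r(\Lambda)\to\ell(w(\Lambda))$ as $r\to0$.

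**(c)** Let $n=\lfloor r^{-1}\log\min\{W,1/r\}\rfloor$, so that $rn\ge1$ for small $r$. It suffices to prove that $\ell_r(\Lambda_W)=\Theta(n^{S-2})$.

Each rounded coordinate takes at most $n+3$ values. Fix a coordinate equal to $1$ and the values of $S-2$ other coordinates. The remaining coordinate can be traversed in decreasing order at no cost. By subadditivity, $\ell_r(\Lambda_W)\le S(n+3)^{S-2}$.

Conversely, the rounded set contains $(e^{-rm_1},\dots,e^{-rm_{S-1}},1)$ for every $m\in\{0,\dots,n\}^{S-1}$. Let $m,m'$ be consecutive points of a shortest tour of these vectors, and put $x=r\|(m-m')_+\|_\infty\le rn$. The cost of this switch is
$$\operatorname{sw}=1-e^{-x}\ge\frac x{1+x}\ge\frac x{2rn}.$$
Therefore
$$1\le\|m-m'\|_1=\mathbf 1^\top(m'-m)+2\|(m-m')_+\|_1\le\mathbf 1^\top(m'-m)+4Sn\cdot\operatorname{sw}.$$
Summing along the tour gives $(n+1)^{S-1}-1\le4Sn\,\ell_r(\Lambda_W)$. Hence $\ell_r(\Lambda_W)\ge n^{S-2}/(4S)$.

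**(d)** Let $r\in\{\epsilon/K,K\epsilon\}$. Rounding is monotone, so the first curve has $\ell_r=1$.

On the second curve all weights are at least $\sqrt\epsilon\ge r$. Traversing it with increasing $t$ gives $\ell_r\le1+A+r$. After rounding, a switch between any two of the points $t=0,2,4,\dots$ costs at least $1-e^{-1}$ in either direction. Hence $\ell_r=\Theta(A)$, and Theorem 2 gives both claims. ∎
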